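# A Square-Root Law for the Error Floor of Federated Learning with Hierarchical Aggregation on Ill-Conditioned Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—The FedCH mechanism of Wang et al. trains synchronously inside $K$ clusters of clients and mixes the cluster models asynchronously. Its convergence theorem leaves an error floor that does not depend on the clusters. We study this floor without changing the training rule. There are $N=Kn$ equally weighted clients in clusters of size $n$. Their losses are smooth and $\mu$-strongly convex, and their stochastic gradients are within mean square $Q$ of the global gradient. For a suitably small step size, one random clustering gives, with high probability, the floor $\tilde O(Q/(\mu\sqrt n))$ for all arrival orders that are independent of the gradient noise. This floor does not depend on the condition number, the dimension or the staleness. It is optimal up to logarithms when $K\ge 2\lceil\log_2N\rceil+10$, the condition number is at least a constant times $n\log^4N$, the staleness weights decay, and the step size is sufficiently small. In that regime, one instance of dimension $O(N^2)$ defeats every balanced clustering. If the arrival order is instead fixed before the clusters are drawn, the small-step floor is $\tilde\Theta(Q/(\mu n))$ for $K\ge2$.

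**Index Terms**—*Hierarchical Federated Learning, Asynchronous Aggregation, Cluster Construction, Lower Bounds.*

## 1 Introduction

Edge devices that train a shared model differ both in speed and in data. Waiting for all of them is slow, while accepting their models one at a time lets a single unrepresentative device pull the model away from the optimum. Wang et al. [1] proposed FedCH as a compromise for federated learning (FL). Clients average their models inside clusters, and the server mixes in each cluster model as it arrives.

Let $\Delta_T$ be the optimality gap after $T$ epochs. For $\mu$-strongly convex, $\beta$-smooth losses and $H$ local steps of size $\eta<1/\beta$, the main theorem of [1] states

$$\mathbb E\Delta_T\le\Gamma^T\Delta_0+(1-\Gamma^T)\frac{Q+Q_2}{2\eta\mu^2},\qquad \Gamma=\frac{K-1}{N}+\alpha(1-\eta\mu)^H.\tag{1}$$

Here $\alpha=1-(K-1)/N$. The constant $Q$ (called $Q_1$ in [1]) bounds the mean squared deviation of local gradients from the global gradient, and $Q_2$ bounds their mean squared norm.

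Three issues remain. 1) *Size of the floor.* Strong convexity gives $\Delta_0\le Q_2/(2\mu)$, so the floor in (1) exceeds the initial gap. 2) *Effect of clustering.* The floor is the same for clusters of one client and of a thousand. 3) *Dependent arrivals.* The times at which a cluster reports depend on its members, so the arrival order cannot in general be treated as independent of the clustering.

Two known arguments improve the floor. Viewing each update as a biased gradient step [3] gives $Q/(2\mu)$. Bounding the distance to the optimum and then using smoothness gives $\tilde O(\kappa Q/(\mu n))$ for random clusters and small steps, where $\kappa=\beta/\mu$. When $\kappa\ge n$, neither shows any benefit from clustering.

Our contributions, for equal cluster sizes and under Assumption 1 below, are as follows.

1) We replace the floor in (1) by $2\zeta\sqrt Q/\mu$ plus terms that vanish with $\eta$, where $\zeta$ is the largest cluster gradient norm at the optimum (Theorem 1). The constant $Q_2$ is not needed. For random clusters and small steps the floor is $\tilde O(Q/(\mu\sqrt n))$, which beats both bounds above once $\kappa\gg\sqrt n$ and $n\gg\log K$.

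2) For schedules fixed before the clusters are drawn, we prove the small-step floor $O(Q\log(2n)/(\mu n))$ for the last iterate (Theorem 2).

3) We show that the square root is necessary for general arrival orders, even if the clustering is chosen with full knowledge of the data (Theorem 3). The bounds match up to logarithms for $K\ge2\lceil\log_2N\rceil+10$, $\kappa\gtrsim n\log^4N$, high dimension, decaying staleness weights and small steps.

Section 2 discusses earlier work. Section 3 gives the model and the main bound. Section 4 chooses the clusters, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

We review work on asynchrony first and on clustering second.

### 2.1 Asynchronous Federated Learning

Xie et al. [2] introduced the staleness-weighted mixing rule that FedCH uses. Nguyen et al. [8] and Koloskova et al. [9] analyze asynchronous methods with randomly sampled clients. Under arbitrary arrivals, Mishchenko et al. [4] obtain a residual error proportional to the heterogeneity, and Yang et al. [5] show that such a term is unavoidable for individual clients. Cho et al. [6] and Fraboni et al. [10] quantify the bias caused by unequal participation.

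The bias can be removed under further conditions by changing the algorithm, for instance with client memory [11] or rescaled steps [12]. Wang and Tan [13] obtain an $O(1/t)$ rate for a different hierarchical scheme. Our question is what clustering alone achieves for the rule of [1].

### 2.2 Hierarchical Federated Learning

FedCluster [14] activates clusters cyclically. For synchronous hierarchical training, J. Wang et al. [7] show that random grouping divides the expected squared divergence between groups by about $n$ at any fixed model. The iterates, however, depend on the grouping.

The same difficulty occurs in stochastic convex optimization. Feldman [15] uses code-indexed penalties to build points that are good for a sample and bad for the population. Amir et al. [16] and Schliserman et al. [17] make gradient descent overfit by recording the sample in its iterate. Our lower bound borrows both ideas. The use of data order as an attack appears in [18].

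Our upper bounds use averaged local iterates as in [19]. Theorem 2 also uses stability [20], the Moreau envelope as a potential [21], and a multiscale last-iterate argument in the spirit of [22].

To our knowledge, the $\zeta\sqrt Q/\mu$ bound and the separation between $1/n$ and $1/\sqrt n$ are new. The lower bound needs a mechanism beyond [15]–[17], because Theorem 2 rules out overfitting of this size under any fixed order. Here the arrival order itself writes the cluster membership into the model.

## 3 Preliminaries

This section recalls FedCH, proves the main bound and states the clustering problem.

**TABLE 1: Main notation.**

| Symbol | Meaning |
|---|---|
| $N,\ K,\ n$ | clients, clusters, cluster size $N/K$ |
| $H,\ \eta$ | local steps per report, step size |
| $f_i,\ F_k,\ F$ | client, cluster and global losses |
| $\Delta_t$ | $F(w^t)-F(w^*)$ |
| $k_t,\ \tau_t,\ \alpha_t$ | reporting cluster, staleness and weight at epoch $t$ |
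| $\Pi_t$ | contraction factor of the schedule |

### 3.1 Gradient Descent-based FL

Client $i$ has loss $f_i:\mathbb R^d\to\mathbb R$ and stochastic gradient $g_i$. Clients hold equal amounts of data, so the objective is $F=\frac1N\sum_if_i$, with minimizer $w^*$. A *balanced clustering* is a partition into sets $C_1,\dots,C_K$ of size $n$. We write $F_k=\frac1n\sum_{i\in C_k}f_i$.

### 3.2 Training Process of FedCH

Epoch $t$ processes one report, from cluster $k_t$.

**Local Updates.** Each $i\in C_{k_t}$ starts at $x_i^0=w^{t-1-\tau_t}$ and computes $x_i^{h+1}=x_i^h-\eta g_i(x_i^h)$ for $0\le h<H$.

**Cluster Aggregation.** The cluster reports $\bar x^H$, where $\bar x^h=\frac1n\sum_{i\in C_{k_t}}x_i^h$.

**Global Aggregation.** The server sets

$$w^t=(1-\alpha_t)w^{t-1}+\alpha_t\bar x^H.\tag{2}$$

### 3.3 Staleness-aware Global Update

In FedCH, every cluster starts from $w^0$ and receives the new global model right after each of its reports. The arrival order $(k_t)$ therefore determines the staleness. The weights are

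$$\alpha_t=\alpha\ \text{ if }\tau_t\le\tau_{\rm th},\qquad \alpha_t=\alpha\tau_t^{-b}\ \text{ otherwise},\tag{3}$$

with $\alpha\in(0,1]$, $\tau_{\rm th}>0$ and $b\ge0$.

Our upper bounds allow any *schedule* $(k_t,\tau_t,\alpha_t)_{t\ge1}$ with $0\le\tau_t<t$ and $\alpha_t\in[0,1]$. A schedule may depend on the losses and on the clustering, but not on the gradient noise. Define

$$\Pi_0=1,\qquad \Pi_t=(1-\alpha_t)\Pi_{t-1}+\alpha_t(1-\eta\mu)^H\,\Pi_{t-1-\tau_t}.$$

With no staleness and $\alpha_t=1-(K-1)/N$, this is the factor $\Gamma^t$ of (1). Staleness has to enter the factor, since $w^t=\Pi_tw^0$ for exact gradients of $f_i=\frac\mu2\|w\|^2$. If $\tau_t\le\bar\tau$ and $\alpha_t\ge\underline\alpha$, induction gives

$$\Pi_T\le\big(1-\underline\alpha+\underline\alpha(1-\eta\mu)^H\big)^{T/(\bar\tau+1)}.\tag{4}$$

### 3.4 Convergence Analysis

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $\beta$-smooth, with $\mu>0$. Stochastic gradients use fresh independent samples, and for some $Q>0$ and all $i,w$,

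$$\mathbb E g_i(w)=\nabla f_i(w),\qquad \mathbb E\|g_i(w)-\nabla F(w)\|^2\le Q.$$

Thus $f_i-F$ is $\sqrt Q$-Lipschitz and $g_i$ has variance at most $Q$. For $\eta\le1/\beta$, an exact gradient step on $f_i$, $F_k$ or $F$ is a $(1-\eta\mu)$-Lipschitz map.

**Definition 1.** The *imbalance* of a clustering is $\zeta=\max_k\|\nabla F_k(w^*)\|$.

**Theorem 1.** Let Assumption 1 hold and let $0<\eta\le1/\beta$. Fix a balanced clustering and any $\theta>0$ with

$$\theta^2\ge\frac{\zeta^2}{Q}+\frac{2\eta\mu}{n}+2\eta^2H^2\beta\mu.$$

Then, for every schedule and every $T$,

$$\mathbb E\Delta_T\le\Big(1+\frac2\theta\Big)\Pi_T\Delta_0+\Big(2\theta+\frac{\theta^2}2\Big)\frac Q\mu.$$

*Proof:* Translate so that $w^*=0$ and $F(0)=0$. Consider the local updates behind one report of cluster $k$, and put

$$A_h=\frac1n\sum_{i\in C_k}\mathbb EF(x_i^h),\qquad d_h=\mathbb E\|\bar x^h\|^2,\qquad v_h=\frac1n\sum_{i\in C_k}\|x_i^h-\bar x^h\|^2.$$

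*Step 1: drift and descent.* Compare $x_i^h$ with exact gradient descent on $F$ from the same start. The exact step is nonexpansive, so each step increases their root mean square distance by at most $\eta\sqrt Q$. The mean minimizes the average squared distance, so $\mathbb Ev_h\le\eta^2H^2Q$. Convexity and smoothness then give

$$\mathbb EF(\bar x^h)\le A_h\le\mathbb EF(\bar x^h)+\tfrac12\beta\eta^2H^2Q.\tag{5}$$

For any $x$ and $g$,

$$F(x-\eta g)\le F(x)-\tfrac\eta2\|\nabla F(x)\|^2+\tfrac\eta2\|g-\nabla F(x)\|^2.$$

Since $\|\nabla F\|^2\ge2\mu F$, it follows that

$$A_{h+1}\le(1-\eta\mu)A_h+\eta Q/2.\tag{6}$$

*Step 2: the averaged step.* Write $\bar x^{h+1}=\bar x^h-\eta(\bar g+\xi)$, where $\bar g=\frac1n\sum_i\nabla f_i(x_i^h)$. Let $\mathbb E'$ denote expectation given the past. Then $\mathbb E'\xi=0$ and $\mathbb E'\|\xi\|^2\le Q/n$.

Let $\ell$ be the average of the tangent planes of the $f_i$ at the points $x_i^h$. It has slope $\bar g$, and for all $y$,

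$$\ell(y)+\tfrac\mu2\|y-\bar x^h\|^2\le F_k(y)\le\ell(y)+\tfrac\beta2\big(\|y-\bar x^h\|^2+v_h\big).$$

Use the left inequality at $y$ and the right one at $\bar x^{h+1}$. Expanding $\|\bar x^{h+1}-y\|^2$ and using $\eta\beta\le1$ gives

$$\mathbb E'\|\bar x^{h+1}-y\|^2+2\eta\,\mathbb E'[F_k(\bar x^{h+1})-F_k(y)]\le(1-\eta\mu)\|\bar x^h-y\|^2+2\eta^2\mathbb E'\|\xi\|^2+\eta\beta v_h.\tag{7}$$

*Step 3: two lower bounds on the cluster loss.* Put

$$\varepsilon=\frac{\eta Q}n+\beta\eta^2H^2Q,\qquad r^2=\frac{\theta^2Q}{\mu^2},\qquad\lambda=\frac{\mu}{2\theta}.$$

The hypothesis on $\theta$ reads $\zeta^2+2\mu\varepsilon\le\mu^2r^2$. Strong convexity gives $F_k(x)-F_k(0)\ge-\zeta^2/(2\mu)$, so (7) with $y=0$ yields

$$d_{h+1}\le(1-\eta\mu)d_h+\eta\mu r^2.\tag{8}$$

Since $F_k-F$ is $\sqrt Q$-Lipschitz, we also have

$$F_k(x)-F_k(0)\ge F(x)-\sqrt Q\|x\|\ge F(x)-\lambda\|x\|^2-\frac Q{4\lambda}.$$

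Inserting this into (7) and using (5),

$$d_{h+1}+2\eta\Big(A_{h+1}-\lambda d_{h+1}-\frac Q{4\lambda}\Big)\le(1-\eta\mu)d_h+2\eta\varepsilon.$$

Multiply by $\lambda$ and add (6). With $V_h=A_h+\lambda d_h$, this gives

$$(1+2\eta\lambda)V_{h+1}\le(1-\eta\mu)V_h+2\eta\lambda\Big(2\lambda d_{h+1}+\frac Q{2\lambda}+\varepsilon\Big).\tag{9}$$

*Step 4: induction over epochs.* Let $B=(2\theta+\theta^2/2)Q/\mu$, so that $2\lambda r^2+Q/(2\lambda)+\varepsilon\le B$. Call a pair $(d,V)$ *$\pi$-good* if

$$d\le\pi\|w^0\|^2+r^2\quad\text{and}\quad V\le\pi\big(\Delta_0+2\lambda\|w^0\|^2\big)+B.$$

By (8) and then (9), if $(d_h,V_h)$ is $\pi$-good, then $(d_{h+1},V_{h+1})$ is $(1-\eta\mu)\pi$-good.

Associate with a random model $x$ the pair $(\mathbb E\|x\|^2,\ \mathbb E[F(x)+\lambda\|x\|^2])$. By (5), a report computed from a $\pi$-good model is $(1-\eta\mu)^H\pi$-good. Both entries of the pair are convex in $x$, and $w^0$ is $1$-good. Hence (2) shows inductively that $w^t$ is $\Pi_t$-good. Finally, $2\lambda\|w^0\|^2\le2\Delta_0/\theta$ by strong convexity. □

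The two known bounds from the introduction are visible in this proof. Inequality (8) alone gives the floor $\kappa\theta^2Q/(2\mu)$, and (6) alone gives

$$\mathbb E\Delta_T\le\Pi_T\Delta_0+Q/(2\mu).\tag{10}$$

The improvement comes from coupling distance and loss in (9).

### 3.5 Problem Formulation

The *error floor* of a clustering is the supremum of $\limsup_T\mathbb E\Delta_T$ over schedules with $\Pi_T\to0$. We seek a balanced clustering with the smallest floor.

A clustering determined by device speeds alone gains only a constant factor over (10) in the worst case. To see this, let $f_i(w)=\frac\mu2w^2-\sqrt Qw$ on $C_1$ and $f_i(w)=\frac\mu2w^2$ elsewhere. If only $C_1$ reports, with exact gradients, the gap tends to $(1-1/K)^2Q/(2\mu)$.

## 4 Algorithm Design

We first assign the clients and then choose the number of clusters.

### 4.1 Random Balanced Clustering

**Algorithm 1.** Permute the clients uniformly at random, cut the list into $K$ blocks of size $n$, and run FedCH on these clusters without re-clustering.

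**Lemma 1.** Under Assumption 1, for $\delta\in(0,1)$, Algorithm 1 gives $\zeta^2\le16Q\ln(2K/\delta)/n$ with probability at least $1-\delta$.

*Proof:* The vectors $\nabla f_i(w^*)$ have mean zero and norm at most $\sqrt Q$. The sum $S=n\nabla F_k(w^*)$ samples $n$ of them without replacement. Let $X_1,\dots,X_n$ be samples with replacement.

By [23, Theorem 4], the expectation of a continuous convex function of a real sample sum is no larger without replacement than with replacement. Combining this with symmetrization, $\cosh x\le e^{x^2/2}$ and Jensen's inequality, we get for each fixed $y$

$$\mathbb Ee^{\langle y,S\rangle}\le\mathbb Ee^{2\sum_j\langle y,X_j\rangle^2}\le\mathbb Ee^{2n\langle y,X_1\rangle^2}.$$

Averaging over $y\sim\mathcal N(0,I/(8nQ))$ gives $\mathbb E\exp(\|S\|^2/(16nQ))\le\sqrt2$. Markov's inequality and a union bound over $k$ finish the proof. □

**Corollary 1.** Let Assumption 1 hold and let $0<\eta\le\min\{1/\beta,\ 1/(H\sqrt{n\beta\mu})\}$. With probability at least $1-\delta$, the clustering of Algorithm 1 satisfies, simultaneously for all schedules and all $T$,

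$$\mathbb E\Delta_T\le2\sqrt n\,\Pi_T\Delta_0+\frac{13\,Q}{\mu}\sqrt{\frac{\ln(2K/\delta)}{n}}.$$

The expectation is over the gradient noise.

*Proof:* By Lemma 1, $\theta=5\sqrt{\ln(2K/\delta)/n}$ is admissible. Use Theorem 1 if $\theta\le1$, and (10) otherwise. □

### 4.2 Cluster Number Determination

A floor of $\epsilon Q/\mu$ is therefore guaranteed, with probability $1-\delta$, whenever

$$K\ln(2K/\delta)\le\epsilon^2N/169.$$

Take the largest step allowed by Corollary 1, and assume the conditions of (4). The transient term then falls below $\epsilon'\Delta_0$ after

$$O\Big(\frac{\bar\tau+1}{\underline\alpha}\Big(\frac\kappa H+\sqrt{n\kappa}\Big)\log\frac{2n}{\epsilon'}\Big)$$

epochs. This is a count of epochs only. Random clusters do not match client speeds, so an epoch may take longer than with the clusters of [1].

### 4.3 Extension to Schedules Fixed in Advance

The floor is smaller when the schedule carries no information about cluster membership.

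**Theorem 2.** Let Assumption 1 hold, let $0<\eta\le1/\beta$, and fix the schedule before running Algorithm 1. In expectation over the clustering and the gradient noise,

$$\mathbb E\Delta_T\le2\kappa\Pi_T\Delta_0+\frac{17\,Q\log_2(8n)}{\mu n}+\kappa\eta Q\Big(\frac1n+\kappa\beta\eta H^2\Big).$$

*Proof:* Again let $w^*=0$ and $F(0)=0$. Define an *ideal run* $\tilde w^t$ with the same clusters and schedule. It starts at $0$ and uses the local step $x^+=x-\eta\nabla F_k(x)$. "Ideal iterate" refers to both its local and its global models.

*Step 1: reduction to the ideal run.* Let $e_h$ be the mean squared distance between $\bar x^h$ and its ideal counterpart. We have $\|\bar g-\nabla F_k(\bar x^h)\|^2\le\beta^2v_h$. Contraction and convexity of the square give

$$e_{h+1}\le(1-\eta\mu)e_h+\frac{\eta\beta^2}{\mu}\mathbb Ev_h+\frac{\eta^2Q}n.$$

Induction over epochs yields

$$\mathbb E\|w^T-\tilde w^T\|^2\le\Pi_T\|w^0\|^2+\kappa^2\eta^2H^2Q+\frac{\eta Q}{\mu n}.$$

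Smoothness gives $F(w)\le2F(\tilde w)+\beta\|w-\tilde w\|^2$. It remains to bound $2\,\mathbb EF(\tilde w^T)$ by the middle term of the theorem.

*Step 2: stability.* Call a function of the permutation *stable* if any transposition changes it by at most $2\sqrt Q/(\mu n)$. A transposition changes each $\nabla F_k$ by at most $2\sqrt Q/n$ everywhere. By contraction and induction, every ideal iterate is stable.

Let $x$ be stable, let $i(j)$ be the client in position $j$, and put $G=2Q/(\mu n)$. Transposing two positions preserves the law of the permutation, and $f_i-F$ is $\sqrt Q$-Lipschitz. Hence the $N$ numbers $\mathbb E(f_{i(j)}-F)(x)$ differ pairwise by at most $G$. They sum to zero, so $|\mathbb E(F_k-F)(x)|\le G$ for each fixed $k$.

Apply (7) with $\xi=0$ and $v_h=0$. For every ideal step and every stable $y$,

$$\mathbb E\|x^+-y\|^2\le(1-\eta\mu)\mathbb E\|x-y\|^2-2\eta\,\mathbb E[F(x^+)-F(y)]+4\eta G.\tag{11}$$

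Taking $y=0$ shows inductively that $\mathbb E\|x\|^2\le4G/\mu$ for all ideal iterates.

*Step 3: from distance to loss.* Let $M_\nu(x)=\min_y\{F(y)+\|x-y\|^2/(2\nu)\}$. This function is convex, and $0\le M_\nu\le F$. The minimizer $y$ is a nonexpansive function of $x$, so it is stable when $x$ is.

Since $\nabla F(y)=(x-y)/\nu$, convexity gives, for all $y'$,

$$F(y')+\frac{\|x-y'\|^2}{4\nu}\ge F(y)+\frac1\nu\Big\|x-y+\frac{y'-x}2\Big\|^2.$$

Thus $F(y)\le M_{2\nu}(x)$. Using this $y$ in (11),

$$\mathbb EM_\nu(x^+)+\frac\eta\nu\mathbb EF(x^+)\le\mathbb EM_\nu(x)+\frac\eta\nu\big(\mathbb EM_{2\nu}(x)+2G\big).\tag{12}$$

Suppose $\mathbb EM_{2\nu}\le c$ at all ideal iterates. Then $\mathbb EM_\nu\le c+2G$ at all of them: this holds at $0$, local steps preserve it by (12), and (2) preserves it by convexity. Step 2 gives $\mathbb EM_{1/\mu}\le2G$. Therefore $\mathbb EM_{2^{-j}/\mu}\le2G(j+1)$ for all $j\ge0$.

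Take $J=\lceil\log_2(2n)\rceil$, $\nu=2^{-J}/\mu$ and $Y=F+M_\nu\le2F$. As in (6), $F(x^+)\le F(x)+\eta Q/2$. Adding this to (12),

$$\Big(1+\frac\eta{2\nu}\Big)\mathbb EY(x^+)\le\mathbb EY(x)+\frac\eta{2\nu}\big(4G(J+1)+\nu Q\big).$$

The same induction gives $\mathbb EY\le4G(J+1)+\nu Q$. Hence

$$2\,\mathbb EF(\tilde w^T)\le\frac{(16\log_2n+49)Q}{\mu n}\le\frac{17Q\log_2(8n)}{\mu n}.\qquad\square$$

For $K\ge2$, the order $1/n$ cannot be improved. Take $f_i(w)=\frac\mu2\|w\|^2-\sqrt Qw_i$ on $\mathbb R^N$, with exact gradients and $k_t\equiv1$. For every balanced clustering, the gap tends to $\frac Q{2\mu}(\frac1n-\frac1N)$.

## 5 Performance Evaluation

We evaluate FedCH analytically on a worst-case instance. The instance is fixed first, so the clustering may depend on all of its data.

**Theorem 3.** Let $P$ be an integer with $3\le P\le K/2$, and put

$$\omega=2^{-15}P^{-4}(8N)^{-4/(P-2)}.$$

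For all $\mu,Q>0$ and $\beta\ge3n\mu/\omega$, there are losses in dimension $O(N^2)$ that satisfy Assumption 1 with exact gradients and have the following property. Fix $w^0$, $H$ and a weight rule (3) with $b>0$. For every sufficiently small $\eta$ and every balanced clustering, some periodic arrival order, in which all clusters report equally often, gives

$$\limsup_{T\to\infty}\Delta_T\ge\frac{\omega}{200}\cdot\frac{Q}{\mu\sqrt n}.$$

If $K\ge2\lceil\log_2N\rceil+10$, the choice $P=\lceil\log_2N\rceil+5$ gives $\omega\ge2^{-19}P^{-4}$. The bound then matches Corollary 1 up to logarithms.

### 5.1 From Mixtures to Arrival Orders

For a piecewise continuous probability vector $u(t)$ on the clusters, consider the flow

$$\dot w=-\sum_ku_k(t)\nabla F_k(w).\tag{13}$$

The next lemma adapts the classical fast-switching argument of control theory.

**Lemma 2.** Let Assumption 1 hold with exact gradients, and let $K\ge2$. Let $w^\circ$ minimize $\sum_ku_k^\circ F_k$ for a probability vector $u^\circ$, and suppose (13) leads from $w^\circ$ to $w^\dagger$ in finite time. Fix $w^0$, $H$, a rule (3) with $b>0$, and $\epsilon>0$. For all sufficiently small $\eta$, there is a periodic order with equal report counts such that the global model is within $\epsilon$ of $w^\dagger$ at the end of every period.

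*Proof:* Let $\mathcal B$ be the ball about $w^*$ of radius $\max\{\|w^0-w^*\|,\sqrt Q/\mu\}$. Every local step with $\eta\le1/\beta$ maps $\mathcal B$ into itself, so all models and flows stay in $\mathcal B$. On $\mathcal B$ the gradients are bounded and Lipschitz. All the flows are nonexpansive.

First, precede $u(t)$ by a long phase with the constant mixture $u^\circ$. This phase contracts $\mathcal B$ towards $w^\circ$. We may thus assume that every start in $\mathcal B$ ends within $\epsilon/3$ of $w^\dagger$.

Second, cut time into intervals of length $h$. Replace each interval $I$ by $K$ pieces, where piece $k$ follows $-\nabla F_k$ for time $h^2+\int_Iu_k$. Both flows move a point $x$ by $-\sum_k(\int_Iu_k)\nabla F_k(x)+O(h^2)$. The total error is therefore $O(h)$. Fix $h$ so that it is below $\epsilon/3$.

Third, replace a piece of duration $S$ by $1+\lceil S/(\alpha\eta H)\rceil$ consecutive reports of its cluster. All but the first have staleness zero and perform the Euler step

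$$w\leftarrow w-\alpha\eta H\nabla F_k(w)+O(\eta^2).$$

Begin the comparison with the flow just after the first report of the first piece. In every later piece, the first report has staleness at least the number of reports in the preceding piece. Its weight tends to zero with $\eta$, so it moves the model by $o(1)$. The number of pieces is fixed. Hence the total error is below $\epsilon/3$ for small $\eta$, uniformly over all starting and stale models in $\mathcal B$.

By this uniformity, we may add reports at the start of the block to equalize the counts, and then repeat the block forever. □

### 5.2 Instance Settings

It suffices to treat $\mu=1$ and $Q=24n^2$. The general case follows by replacing $f_i(w)$ with $\mu c^2f_i(w/c)$, where $24\mu^2c^2n^2=Q$.

The model is $w=(s,a,z)$, and its three parts have separate roles.

- The *tags* $s\in\mathbb R^N$ record how often each client has participated.
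- The *address* $a\in\mathbb R^P$ is pushed by each client in a direction selected by its tag. The arrival order can therefore steer it.
- The *memory* $z$ has one coordinate per cell. A cell is raised when the address visits it, and decays slowly afterwards.

The order will write a codeword naming the clients of $P$ clusters. Every other client has a large loss at that codeword. Set

$$\rho=2^{-14}P^{-4},\qquad\gamma=\tfrac12(8N)^{-4/(P-2)},\qquad M=8Pn,\qquad D=16P\rho/n,$$

so that $\omega=\gamma\rho$.

For a convex $\Lambda$-Lipschitz function $g$, let $g^{[\nu]}(x)=\min_y\{g(y)+\|x-y\|^2/(2\nu)\}$ be its Moreau envelope. It is convex, $\Lambda$-Lipschitz, $1/\nu$-smooth, and at least $g-\nu\Lambda^2/2$. Moreover, $\nabla g^{[\nu]}(x)=p$ if and only if $p\in\partial g(x-\nu p)$.

#### 5.2.1 Tags

For $l=1,\dots,P$, put

$$m_l=2-l/P,\qquad\sigma_l=(P+l)\sigma,\qquad u_l^\circ=\sigma_l/m_l,$$

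where $\sigma$ is chosen so that $\sum_lu_l^\circ=1$. Since $(P+l)/m_l\in[P/2,2P]$, we have $\sigma\ge1/(2P^2)$ and $u_l^\circ\ge1/(4P)$. For a scalar $x$, define

$$\phi_0(x,a)=\max_l\Big\{-m_lx-\frac{\sigma_l^2}{2P\sigma}-a_l\Big\},\qquad\phi=\phi_0^{[\rho]}.$$

Both functions are $\sqrt5$-Lipschitz. Writing $e_l$ for a coordinate vector, we claim that

$$\nabla\phi(x,a)=(-m_l,-e_l)\quad\text{if }|x-\sigma_l|\le\sigma/8\text{ and }\|a\|_\infty\le\rho.\tag{14}$$

It suffices to show that piece $l$ is maximal at $(x',a')=(x+\rho m_l,\ a+\rho e_l)$. Up to a term independent of $l$, this piece equals $-(x'-\sigma_l)^2/(2P\sigma)-a_l'$. We have $|x'-\sigma_l|\le\sigma/4$, while every other level is at distance at least $3\sigma/4$ from $x'$. The quadratic term thus favors piece $l$ by at least $\sigma/(4P)\ge4\rho$. Since $\|a'\|_\infty\le2\rho$, this proves (14).

#### 5.2.2 Address and Memory

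Let $\mathbb F$ be a finite field with $4N\le|\mathbb F|<8N$. The memory cells are the elements $j\in\mathbb F^2$.

Choose unit vectors $p_j\in\mathbb R^P$, each with coordinate sum zero, such that $\langle p_j,p_{j'}\rangle\le1-\gamma$ for $j\ne j'$. To obtain them, take a maximal $\sqrt{2\gamma}$-separated subset of the unit ball in $\mathbb R^{P-2}$. By volume it has at least $(2\gamma)^{-(P-2)/2}=(8N)^2$ points. Lift it to a hemisphere in the zero-sum hyperplane, which does not decrease distances.

Define

$$\mathcal A=\{(a,z):\langle p_j,a\rangle-z_j\le(1-\gamma)\rho\ \text{ for all }j\},\qquad W=\operatorname{dist}(\cdot,\mathcal A)^2/D.$$

The function $W$ is convex and $2/D$-smooth.

Suppose that $z\ge0$ and $a=\rho\chi p_j$ with $\chi\in[0,1]$. Only constraint $j$ can be violated, by the amount

$$y=\big(\rho\chi-z_j-(1-\gamma)\rho\big)_+\in[0,\omega].$$

Projection onto that half-space gives $(a-\frac y2p_j,\ z+\frac y2e_j)$. Since $y\le\rho\chi$, this point has the same form as $(a,z)$, so it lies in $\mathcal A$. Consequently,

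$$\nabla W(a,z)=\frac yD\,(p_j,-e_j).\tag{15}$$

#### 5.2.3 Client Losses

Identify the clients with distinct elements of $\mathbb F$. Fix $X\subseteq\mathbb F$ with $|X|=M$, which is possible because $M\le4N$. To each set $U$ of $Pn$ clients assign the Reed–Solomon codeword

$$c(U)=\Big\{\Big(x,\prod_{i\in U}(x-i)\Big):x\in X\Big\}.$$

It has $M$ cells, and distinct codewords share fewer than $Pn=M/8$ cells. Let

$$\mathcal Z_i=\Big\{z:\sum_{j\in c(U)}z_j\le\frac{M\omega}8\ \text{ for all }U\not\ni i\Big\},\qquad\psi_i=\operatorname{dist}(\cdot,\mathcal Z_i)^{[\omega/2]}.$$

The function $\psi_i$ is nonnegative, and both it and its gradient vanish on $\mathcal Z_i$. The losses are

$$f_i(w)=\tfrac12\|w\|^2+n\langle u^\circ,a\rangle+W(a,z)+n\phi(s_i,a)+n\psi_i(z).$$

Each $f_i$ is $1$-strongly convex, with smoothness at most $1+2/D+n/\rho+2n/\omega\le3n/\omega$. Only the last two terms depend on $i$, and their sum is $\sqrt6\,n$-Lipschitz. Hence $\|\nabla f_i-\nabla F\|^2\le24n^2$, and Assumption 1 holds.

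### 5.3 Results on the Instance

*Proof of Theorem 3:* Fix a balanced clustering and let $U=C_1\cup\dots\cup C_P$. All mixtures below are supported on these $P$ clusters.

*Step 1: the starting point.* Let $w^\circ$ have $a=0$ and $z=0$, with $s_i=\sigma_l$ for $i\in C_l$, $l\le P$, and $s_i=0$ outside $U$. By (14), the gradient of $\sum_lu_l^\circ F_l$ at $w^\circ$ has tag components $\sigma_l-u_l^\circ m_l=0$ and address component $nu^\circ-nu^\circ=0$. Its remaining components also vanish. So $w^\circ$ is the minimizer of this mixture.

*Step 2: a writing trajectory.* Starting from $w^\circ$, process the cells $j\in c(U)$ one after another. For cell $j$, prescribe $a=\rho\chi(t)p_j$. Here $\chi$ rises linearly from $0$ to $1$ in time $D$, stays at $1$ for time $D$, and returns linearly to $0$ in time $D$. With $y$ as in (15), define

$$\dot z=-z+\frac yDe_j,\qquad u=u^\circ+\frac1n\Big(\dot a+a+\frac yDp_j\Big),\qquad \dot s_i=-s_i+u_lm_l\quad(i\in C_l,\ l\le P).\tag{16}$$

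Tags outside $U$ remain zero. The total duration is $3MD=384P^2\rho\le1/(32P^2)\le\sigma/16$.

*Step 3: the trajectory solves (13).* We check three facts.

1) *The vector $u$ is a probability vector.* The difference $u-u^\circ$ is a multiple of $p_j$, so its entries sum to zero. Each entry has size at most $3\rho/(nD)<1/(4P)\le u_l^\circ$.

2) *The tags stay near their levels.* Both $s_i$ and $u_lm_l$ lie in $[0,2]$, so $|\dot s_i|\le2$. Thus $|s_i-\sigma_l|\le\sigma/8$ throughout, and (14) applies.

3) *Clients in $U$ feel no penalty.* The memory is nonnegative and supported on $c(U)$. Its entries are at most $\omega$, since $y>0$ requires $z_j<\omega$. If $i\in U$ and $i\notin U'$, then $U'\ne U$, so $\sum_{j\in c(U')}z_j\le M\omega/8$. Hence $z\in\mathcal Z_i$.

Given these facts and (15), the tag and memory components of (13) are those in (16). The address component is $\dot a=-a+n(u-u^\circ)-\frac yDp_j$, which holds by the definition of $u$.

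*Step 4: the final loss.* While $\chi=1$, we have $\dot z_j=(\omega-z_j)/D-z_j$. As $D\le1/4$, that phase ends with

$$z_j\ge\frac{\omega(1-e^{-1})}{1+D}\ge\frac\omega2.$$

Afterwards $\dot z_j\ge-z_j$, for a time less than $\ln2$. The endpoint $w^\dagger=(s,0,z)$ therefore has $z_j\ge\omega/4$ for all $j\in c(U)$.

For $i\notin U$, the constraint indexed by $U$ gives $\operatorname{dist}(z,\mathcal Z_i)\ge\omega\sqrt M/8$. Since $\sqrt M\ge4\sqrt n$,

$$\psi_i(z)\ge\frac{\omega\sqrt M}8-\frac\omega4\ge\frac{\omega\sqrt n}4.$$

At least half of the clients lie outside $U$, and $W(0,z)=W(0,0)=0$. Hence

$$F(w^\dagger)-F(w^*)\ge F(s,0,z)-F(s,0,0)\ge\frac{\omega n^{3/2}}8=\frac{\omega}{192}\cdot\frac Q{\mu\sqrt n}.$$

Lemma 2 and continuity of $F$ give the claim with $200$ in place of $192$. There are finitely many clusterings, so one threshold on $\eta$ serves all of them. □

### 5.4 Summary of Results

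Table 2 lists the worst-case floors under Assumption 1 as $\eta\to0$, with $H$ fixed and unrestricted dimension.

**TABLE 2: Error floors of FedCH.**

| Clustering | Arrival order | Floor | Range in which it is tight |
|---|---|---|---|
| Deterministic, independent of the data | Arbitrary | $\Theta(Q/\mu)$ | $K\ge2$ |
| Random, or best for the data | Arbitrary | $\tilde\Theta(Q/(\mu\sqrt n))$ | $K\ge2\lceil\log_2N\rceil+10$, $\kappa\gtrsim n\log^4N$, $b>0$ |
| Random | Fixed in advance | $\tilde\Theta(Q/(\mu n))$ | $K\ge2$ |

For fixed $K\ge6$ and large enough $\kappa$, Theorem 3 with $P=\lfloor K/2\rfloor$ still gives a floor of order at least $n^{-1/2-O(1/K)}Q/\mu$. Its instance remains admissible for every larger $\beta$, so for large enough $\beta$ the theorem covers all steps $\eta\le1/\beta$.

The lower bound is a worst-case statement. Its constants are not optimized, and its arrival orders have staleness of order $1/\eta$.

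## 6 Conclusion

We have replaced the error floor in the convergence theorem of FedCH by one that decreases with the size of random clusters. For smooth strongly convex losses and small steps, clusters of size $n$ gain a factor of about $\sqrt n$ against all arrival orders, and about $n$ against an order fixed in advance. In the ill-conditioned regime of Table 2, no balanced clustering improves the first factor by more than logarithms. The exact floor remains open for $1\ll\kappa\ll n$ and for a bounded number of clusters.
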